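# Tail dependence, multiplicative chaos in model selection of copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

A copula density can be estimated by adding to a starting copula those products of Legendre polynomials whose estimated coefficients beat a penalty. The existing theory needs a square integrable start, which excludes tail dependence. We ask how many wrong coefficients are selected when the start is tail dependent, and where in the table of coefficients they lie. The marginals are taken as known. We first consider regular tail dependent starts (including the Clayton, Gumbel and Student copulas), finitely many true coefficients, and a maximal degree $m\to\infty$ with $m\log^3m=o(\sqrt n)$. The table of estimation errors is then a logarithmically correlated field. If the penalty is a fixed fraction of the critical one, the wrong coefficients obey no law of large numbers: their normalized counting measure converges in distribution to a Gaussian multiplicative chaos, a random measure carried by a set of area zero. We also obtain a necessary and sufficient condition for consistent selection. Finally, for arbitrary copulas and any $m\to\infty$, the penalty $cn^{-1}\log n\log m$ with $c>8/\pi^2$ keeps out all wrong coefficients with probability tending to 1. This constant cannot be lowered.

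*Keywords and phrases:* copula, tail dependence, model selection, Legendre polynomials, logarithmically correlated field, Gaussian multiplicative chaos.

*2020 Mathematics Subject Classification:* 62H05, 62G20, 60G57, 60G70

## 1 Introduction

Kallenberg (2008a,b) models a copula density as a start $f_0$ plus a few terms $c_{rs}b_r(u)b_s(v)$, where the $b_r$ are Legendre polynomials. From $n$ observations one computes the table of moment estimates $\widehat c_{rs}$, $1\le r,s\le m$, and keeps the entries with $\widehat c_{rs}^{\,2}\ge\Delta_n$. Theorem 4.1 of Kallenberg (2008b) shows, for $f_0\in L_2$ and under a growth condition on $m$, that the right dimension is found when $\Delta_n\to0$ and $n\Delta_n/\log^2m\to\infty$. The recommended penalty is
$$\Delta_n=n^{-1}\log n\log m. \tag{1.1}$$
It is covered there for $\log m=o(\log n)$ if $f_0\in L_2$, and for $m$ almost as large as $\sqrt n$ if $f_0\in L_{2+\delta}$.

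Square integrability is also assumed for the Legendre projections of Ngounou Bakam and Pommeret (2020) and the wavelet thresholding of Autin et al. (2010). It is a serious restriction, because it rules out tail dependence (Beare (2010)). The insurance claims analysed in Kallenberg (2008b) are themselves usually described by a Gumbel copula (Frees and Valdez (1998)), which is not an admissible start.

What does the noise in the table look like for such a start, and which mistakes does the rule make? Under the uniform density the errors are uncorrelated, and too small a penalty scatters a predictable number of wrong entries evenly over the table. Tail dependence changes this. The observations at distance about $4^{-k}$ from a corner move whole blocks of $2^k\times2^k$ entries together, up to alternating signs, and every such scale contributes about the same variance. The table therefore has the correlation structure of a two-dimensional Gaussian free field.

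We prove three results, all for known marginals. The first two concern regular tail dependent starts, finitely many true coefficients and $m\log^3m=o(\sqrt n)$. They involve a constant $\sigma$ computed from the tails of the start.

First, if $\sqrt{n\Delta_n}\sim\gamma\sigma\log m$ with $0<\gamma<2$, the number of wrong entries is of order $m^{2-\gamma^2/2+o(1)}$. After exact normalization both their number and their location remain random, and the limit is a Gaussian multiplicative chaos. Second, a penalty $\Delta_n\to0$ is consistent if and only if
$$\sqrt{n\Delta_n}-\sigma\left(2\log m-\tfrac34\log\log m\right)\to\infty .$$
The third result needs no assumption on the copula or on the speed at which $m\to\infty$. Any multiple $c>8/\pi^2\approx0.81$ of (1.1) keeps out all wrong entries with probability tending to 1, and this fails for smaller multiples than $8/\pi^2$. So (1.1) is safe for every copula. A union bound with the largest possible variance would ask for $c>12/\pi^2$ when $m\approx\sqrt n$, and would miss this conclusion.

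Critical penalties have been studied by Birgé and Massart (2007) for Gaussian models and by Reynaud-Bouret et al. (2011) for wavelet density estimators. Multiplicative chaos is due to Kahane (1985). It was obtained as the limit of high level sets by Biskup and Louidor (2019) for the discrete free field, and by Junnila et al. (2022) for a class of continuum fields. Our table is discrete, anisotropic and sensitive to the parity of the indices, so we give a direct proof. Like that of Junnila et al., it uses the truncated second moment method of Berestycki (2017). The term $\frac34\log\log m$ comes from a theorem of Ding et al. (2017). To our knowledge the link between these fields and tail dependence is new.

Section 2 introduces the rule and the starts. In Section 3 the table of errors is approximated by a logarithmically correlated Gaussian field. The three results are proved in Section 4, and Section 5 computes $\sigma$ for the Clayton, Gumbel and Student copulas.

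## 2 Preliminaries

We write $|\cdot|$ for the maximum norm and $C$ for constants that may change from line to line.

### 2.1 Contamination families, selection rule

Let $(U_1,V_1),\dots,(U_n,V_n)$ be a sample from a copula $F$, and let the copula $F_0$ be the start. Put $b_r(u)=\sqrt{2r+1}\,P_r(2u-1)$, with $P_r$ the classical Legendre polynomial. For $t=(r,s)$ let $\psi_t(u,v)=b_r(u)b_s(v)$ and
$$c_t=E\psi_t(U,V)-\int\psi_t\,dF_0,\qquad \widehat c_t=\frac1n\sum_{i=1}^n\psi_t(U_i,V_i)-\int\psi_t\,dF_0,\qquad Z_t=\sqrt n\,(\widehat c_t-c_t).$$
Write $m=m_n$, $\ell=\log m$, $I_n=\{1,\dots,m\}^2$ and $\mu(t)=\min(r,s)$. The selection rule (3.7) of Kallenberg (2008b) chooses
$$\widehat{\mathcal T}=\{t\in I_n:\widehat c_t^{\,2}\ge\Delta_n\},\qquad S=\#\widehat{\mathcal T}.$$
An index $t\in\widehat{\mathcal T}$ is called *wrong* if $c_t=0$.

Except in Lemma 3.3 and Section 4.3, the copulas $F$ and $F_0$ have densities related by
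$$f=f_0+\sum_{t\in\mathcal T}c_t\psi_t, \tag{2.1}$$
where $\mathcal T$ is a fixed set of $L\ge0$ indices with $c_t\neq0$, and
$$m_n\to\infty,\qquad m_n(\log m_n)^3/\sqrt n\to0. \tag{2.2}$$

### 2.2 Tail dependent starts

Label the four quarters of the unit square by $\varepsilon=(\operatorname{sign}(2u-1),\operatorname{sign}(2v-1))$. Put $\bar u=\min(u,1-u)$ and $\bar v=\min(v,1-v)$.

**Condition (T).** There are nonnegative functions $\lambda_\varepsilon$ on $[0,\infty)^2\setminus\{0\}$, not all zero, homogeneous of degree $-1$ and Hölder continuous on the segment from $(1,0)$ to $(0,1)$, such that for each $\varepsilon$
$$\iint_{\text{quarter }\varepsilon}|f_0(u,v)-\lambda_\varepsilon(\bar u,\bar v)|\,(\bar u\bar v)^{-1/2}\,du\,dv<\infty .$$

Thus $\lambda_\varepsilon$ is the tail density at the corner $\varepsilon$. Since $f-f_0$ is bounded, $f$ satisfies (T) with the same $\lambda_\varepsilon$. We fix a common Hölder exponent $\alpha\in(0,1)$ and define
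$$\kappa_\varepsilon=\int_0^\infty\lambda_\varepsilon(1,z)z^{-1/2}dz,\qquad \kappa=\sum_\varepsilon\kappa_\varepsilon,\qquad \sigma^2=\frac{2\kappa}{\pi^2}. \tag{2.3}$$

### 2.3 Angular coordinates

In each quarter we use $x=(x_1,x_2)\in Q=(0,\pi/2]^2$, given by $\cos x_1=|2u-1|$ and $\cos x_2=|2v-1|$. The angles $\Theta_1,\Theta_2$ of $(U,V)$ both have density $\sin\theta$. Let
$$f_\varepsilon(x)=f(u,v),\qquad h_\varepsilon(x)=\lambda_\varepsilon(x_1^2/4,\,x_2^2/4).$$
Then $h_\varepsilon$ is homogeneous of degree $-2$ and $h_\varepsilon\le C|x|^{-2}$. Because $\bar u=\sin^2(x_1/2)$, we have $\lambda_\varepsilon(\bar u,\bar v)-h_\varepsilon(x)=O(|x|^{2\alpha-2})$. Condition (T) and homogeneity give
$$f_\varepsilon-h_\varepsilon\in L_1(Q),\qquad \int_{a<|x|\le b}h_\varepsilon\,dx=2\kappa_\varepsilon\log(b/a). \tag{2.4}$$
All such integrals are over subsets of the positive quadrant.

Put $\phi_r(\theta)=\{(r+\frac12)\sin\theta\}^{1/2}P_r(\cos\theta)$, $\phi_t(x)=\phi_r(x_1)\phi_s(x_2)$ and $\varepsilon^t=\varepsilon_1^r\varepsilon_2^s$. A change of variables yields
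$$E\psi_t\psi_{t'}=\sum_\varepsilon\varepsilon^{t+t'}\int_Q\phi_t\phi_{t'}f_\varepsilon\,dx. \tag{2.5}$$
Let $B(z)=\sqrt z\,J_0(z)$, with $J_0$ the Bessel function. Hilb's formula (Szegö (1959), Theorem 8.21.6) states that, uniformly in $r\ge1$ and $0<\theta\le\pi/2$,
$$\phi_r(\theta)=B\big((r+\tfrac12)\theta\big)+O(\sqrt\theta/r). \tag{2.6}$$
Together with the behavior of $J_0$ at zero and infinity it gives
$$|\phi_r(\theta)|\le C\min(1,\sqrt{r\theta}),\qquad \phi_r(\theta)=\sqrt{2/\pi}\,\cos\big((r+\tfrac12)\theta-\tfrac\pi4\big)+O\big(\min(1,(r\theta)^{-1})\big). \tag{2.7}$$

## 3 Stochastic error, Gaussian field

In this section (T) is assumed, except in Lemma 3.3.

### 3.1 Logarithmic correlations

For two indices write $\mu=\min(\mu(t),\mu(t'))$ and $d=\max(1,|t-t'|)$.

**Proposition 3.1** *Uniformly in $t,t'\in\{1,2,\dots\}^2$,*
$$E\psi_t\psi_{t'}=\frac2{\pi^2}\Big(\sum_\varepsilon\varepsilon^{t+t'}\kappa_\varepsilon\Big)\log_+\frac\mu d+O(1).$$
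*If $t\equiv t'$ modulo 2, the factor in front of the logarithm is $\sigma^2$.*

**Proof.** The restriction of $h_\varepsilon$ to $\{a<|x|\le1\}$ has $L_1$-modulus of continuity of order $\alpha$, uniformly in $\frac12\le a<1$. Its Fourier transform is therefore $O(|\xi|^{-\alpha})$. Rescaling and summing over dyadic shells, we get
$$\Big|\int_{a<|x|\le b}h_\varepsilon(x)e^{i\xi\cdot x}dx\Big|\le C(a|\xi|)^{-\alpha}. \tag{3.1}$$
For $0\le a\le b\le\pi/2$ let $K_\varepsilon(a,b)=\int_{a<|x|\le b}\phi_t\phi_{t'}h_\varepsilon\,dx$. By (2.7),
$$\pi\phi_r(\theta)\phi_{r'}(\theta)=\cos((r-r')\theta)+\sin((r+r'+1)\theta)+O\big(\min(1,(\mu\theta)^{-\alpha})\big). \tag{3.2}$$
Insert this for both coordinates. Terms containing a sine have frequency at least $\mu$, so they contribute $O((a\mu)^{-\alpha})$ by (3.1). The remainders contribute the same order, as $h_\varepsilon\le C|x|^{-2}$. Hence
$$K_\varepsilon(a,b)=\pi^{-2}\int_{a<|x|\le b}\cos((r-r')x_1)\cos((s-s')x_2)\,h_\varepsilon\,dx+O((a\mu)^{-\alpha}).$$
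Applying (3.1), or replacing the cosines by 1 and using (2.4), gives respectively
$$|K_\varepsilon(a,b)|\le C(a\mu)^{-\alpha}+C(a|t-t'|)^{-\alpha}, \tag{3.3}$$
$$K_\varepsilon(a,b)=2\pi^{-2}\kappa_\varepsilon\log(b/a)+O\big((a\mu)^{-\alpha}+b|t-t'|\big). \tag{3.4}$$
The first part of (2.7) gives
$$|K_\varepsilon(0,a)|\le C\sqrt{a\mu}. \tag{3.5}$$

By (2.4), replacing $f_\varepsilon$ by $h_\varepsilon$ in (2.5) costs $O(1)$. On $|x|\le1/\mu$ use (3.5). If $t=t'$, use (3.4) on the rest. Otherwise use (3.4) on the possibly empty range $1/\mu<|x|\le1/d$, and (3.3) on $|x|>\max(1/\mu,1/d)$. ■

### 3.2 Separation of scales

Let $W_\varepsilon$ be four independent white noises on $(0,\infty)^2$. Define
$$G_t=\frac1{\sigma m}\sum_\varepsilon\varepsilon^t\int_{mQ}\phi_t(z/m)\sqrt{f_\varepsilon(z/m)}\;W_\varepsilon(dz).$$
By (2.5), $\sigma^2\operatorname{cov}(G_t,G_{t'})=E\psi_t\psi_{t'}$. For integers $k\ge0$ let $\mathcal G_k$ be generated by the noises on $\{|z|\le e^k\}$, and let $G_t^k$ be the part of $G_t$ coming from this set. Then $H_t^k=G_t-G_t^k$ is independent of $\mathcal G_k$.

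For a parity class $i\in\{0,1\}^2$ and $y\in(0,1]^2$ put
$$X_i^k(y)=\frac1\sigma\sum_\varepsilon\varepsilon^i\int_{|z|\le e^k}B(y_1z_1)B(y_2z_2)\sqrt{h_\varepsilon(z)}\;W_\varepsilon(dz),\qquad q_k(y)=\operatorname{var}X_i^k(y).$$
These Gaussian fields are locally Lipschitz in mean square, and we take continuous versions.

**Lemma 3.2** *Let $\delta>0$ and $t,t'\in I_n$ with $\mu\ge\delta m$. The constants in (a) and (b) may depend on $\delta$, but not on $k$.*

*(a) For $0\le k\le\ell$ we have $\operatorname{var}G_t^k=k+O(1)$ and $\operatorname{var}H_t^k=\ell-k+O(1)$. If $k=\lfloor\log(m/d)\rfloor$, then $\operatorname{cov}(H_t^k,H_{t'}^k)=O(1)$.*

*(b) For fixed $k$ and $n\to\infty$, we have $|\operatorname{cov}(H_t^{2k},H_{t'}^{2k})|\le Ce^{-\alpha k}+o(1)$, uniformly in $d>me^{-k}$.*

*(c) Let $t/m\to y\in(0,1]^2$ with $t\equiv i$ modulo 2. Then $G_t^k\to X_i^k(y)$ in $L_2$ for each $k$, and*
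$$\operatorname{var}G_t-\ell\to q(y):=\beta+\lim_{k\to\infty}\{q_k(y)-k\},\qquad \beta=\log\frac\pi2+\frac1{2\kappa}\sum_\varepsilon\int_Q(f_\varepsilon-h_\varepsilon)\,dx .$$
*Moreover, $q(y)-\log\min(y_1,y_2)$ is bounded on $(0,1]^2$.*

**Proof.** Part (a) follows from (3.3)–(3.5), with cuts at $1/m$ and $e^k/m$. For fixed $k$, formula (3.2), dominated convergence and the Riemann–Lebesgue lemma show that
$$\int_{Q\cap\{|x|>e^k/m\}}\phi_t\phi_{t'}(f_\varepsilon-h_\varepsilon)\,dx$$
tends to 0 if $d\to\infty$, and to $\pi^{-2}\int_Q(f_\varepsilon-h_\varepsilon)$ if $t=t'$. With (3.3) this gives (b). With (3.4) it gives
$$\operatorname{var}H_t^k=\ell-k+\beta+O(e^{-\alpha k})+o(1). \tag{3.6}$$

Replacing $f_\varepsilon$ by $h_\varepsilon$ in $G_t^k$ causes a mean squared error of at most $C\sum_\varepsilon\int_{|x|\le e^k/m}|f_\varepsilon-h_\varepsilon|$, which tends to 0. The integrand then becomes $\phi_t(z/m)\sqrt{h_\varepsilon(z)}$. It is bounded by (2.7), and converges to that of $X_i^k(y)$ by (2.6). So $G_t^k\to X_i^k(y)$ in $L_2$, and by (3.6)
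$$\limsup_n|\operatorname{var}G_t-\ell-\beta-q_k(y)+k|\le Ce^{-\alpha k}.$$
Hence $q_k(y)-k$ is a Cauchy sequence and $\operatorname{var}G_t-\ell\to q(y)$. The last statement follows from Proposition 3.1. ■

### 3.3 Gaussian approximation

**Lemma 3.3** *For every copula $F$ and $2\le m\le\sqrt n$, the table $Z=(Z_t)_{t\in I_n}$ can be coupled with a centered Gaussian table $\widetilde Z$ with the same covariances, such that*
$$E|Z-\widetilde Z|^2\le Cm\ell^3/\sqrt n .$$

**Proof.** We use two known facts. The first is Nemirovski's inequality (Dümbgen et al. (2010)): independent centered vectors $\xi_j\in\mathbb R^{m^2}$ satisfy
$$E\Big|\sum_j\xi_j\Big|^2\le C\ell\sum_jE|\xi_j|^2. \tag{3.7}$$
The second is that a sum of i.i.d. centered real variables $\xi_j$ can be coupled with a normal variable of the same mean and variance, with mean squared difference at most $CE\xi_1^4/E\xi_1^2$ (Rio (2009)). So any Poisson variable has such a coupling with mean squared difference at most $C$. Indeed, this is trivial for means below 1, and otherwise we split into summands with mean in $[\frac12,1]$.

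Let $\chi(\theta)=(\theta+1/m)^{-1/2}$. As functions of the angle, $|b_r|\le C\chi$ and $|db_r/d\theta|\le Cm\chi$ for $r\le m$; see Szegö (1959), (4.21.7) and (7.32.5). Also
$$E\chi^2(\Theta_1)\chi^2(\Theta_2)\le E\chi^4(\Theta_1)\le C\ell.$$
Divide $(0,\pi/2]$ into $J=\lceil(m\sqrt n)^{1/2}\rceil\ge m$ equal intervals. On each of them $\chi$ varies by a bounded factor. This cuts the unit square into $4J^2$ cells $D$. Let $\psi^\circ=(\psi_t-E\psi_t)_{t\in I_n}$, and let $\bar\psi$ be its conditional expectation given the cell, with values $\bar\psi_D$. Then
$$E|\psi^\circ-\bar\psi|^2\le C\ell m^2/J^2,\qquad E|\bar\psi|^2\le C\ell,\qquad \sum_D|\bar\psi_D|^2\le CJ^2\ell^2 .$$

We change $Z=n^{-1/2}\sum_{j\le n}\psi^\circ(U_j,V_j)$ in four steps and record the mean squared cost of each. The first three bounds use (3.7).

1. Replace $\psi^\circ$ by $\bar\psi$. This costs $C\ell^2m^2/J^2$.
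2. Replace the number of terms by an independent Poisson variable with mean $n$. This costs $C\ell^2/\sqrt n$. The result is $n^{-1/2}\sum_D\bar\psi_D(N_D-EN_D)$, with independent Poisson counts $N_D$.
3. Replace the counts, independently, by their normal partners. This costs $C\ell^3J^2/n$. The result has the law of $\int\bar\psi\,dW$, where $W$ is white noise with control measure $F$.
4. Replace this by $\widetilde Z=\int\psi^\circ dW$. The difference consists of $m^2$ normal variables with variance at most $C\ell m^2/J^2$, so the cost is $C\ell^2m^2/J^2$.

Gluing the couplings and inserting $J$ completes the proof. ■

Return to (T) and (2.2). The table $\widetilde Z$ has the law of $\sigma G_t-\sigma G_{(0,0)}E\psi_t$, where $\sigma G_{(0,0)}$ is standard normal. We have $|E\psi_t|\le1$. Further,
$$E\psi_t=\tfrac12\sum_\varepsilon\varepsilon^t\int_Q\phi_t\sqrt{\sin x_1\sin x_2}\,f_\varepsilon\,dx\to0\quad\text{as }\mu(t)\to\infty,$$
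by (2.7) and the Riemann–Lebesgue lemma. So the sample and the noises can be coupled such that
$$\max_{t\in I_n}|Z_t-\sigma G_t|=O_P(1),\qquad \max_{t\in I_n,\ \mu(t)\ge\sqrt m}|Z_t-\sigma G_t|=o_P(1). \tag{3.8}$$

## 4 Theoretical results

### 4.1 Number and location of the wrong coefficients

For $0<\gamma<2$ define random measures on $[0,1]^2$ by
$$M_k^\pm(dy)=\frac18\sum_{i\in\{0,1\}^2}\exp\Big\{\pm\gamma X_i^k(y)+\frac{\gamma^2}2\big(q(y)-q_k(y)\big)\Big\}\,dy .$$
For continuous $w\ge0$ the integrals $M_k^\pm(w)$ are nonnegative $\mathcal G_k$-martingales. Hence $M_k^\pm$ converges weakly to a finite measure $M^\pm$, almost surely. This is Kahane's construction of Gaussian multiplicative chaos, here summed over signs and parity classes. Put $M_\gamma=M^++M^-$. Up to the constant factor $e^{\gamma^2\beta/2}$, its law depends on the copula only through the tail densities.

**Theorem 4.1** *Assume (2.1), (2.2) and (T). Suppose that*
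$$\gamma_n=\frac{\sqrt{n\Delta_n}}{\sigma\log m_n}\to\gamma\in(0,2),\qquad\text{and put}\qquad a_n=\frac{2m_n^{2-\gamma_n^2/2}}{\gamma_n\sqrt{2\pi\log m_n}} .$$
*Then, in distribution with respect to the weak topology,*
$$\frac1{a_n}\sum_{t\ \mathrm{wrong}}\delta_{t/m_n}\to M_\gamma .$$
*In particular, $S/a_n\to M_\gamma([0,1]^2)$ in distribution. The limit has mean measure $e^{\gamma^2q(y)/2}dy$, and its total mass is not constant. Almost surely it charges every nonempty open set and is singular with respect to Lebesgue measure.*

Two lemmas prepare the proof. Inequalities between vectors are meant coordinatewise, and $\mathbf 1$ is a vector of ones.

**Lemma 4.2** *Let $\xi$ be centered normal in dimension $\nu\in\{1,2\}$, with covariance matrix $\Sigma=b\,\mathrm{Id}+O(1)$, $b\ge0$. Let $g$ vary in a compact subset of $(0,\infty)$, and write*
$$P(\xi\ge y)=\Lambda\exp\{-g\mathbf 1^\top y+\tfrac12g^2\mathbf 1^\top\Sigma\mathbf 1\}.$$
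*Then $\Lambda\le C(1+b)^{-\nu/2}$ for all $y$. If $b\to\infty$ and $y=gb\mathbf 1+O(1)$, then $\Lambda\sim(2\pi g^2b)^{-\nu/2}$ uniformly.*

**Proof.** Exponential tilting gives $\Lambda=E[e^{-g\mathbf 1^\top\zeta};\zeta\ge0]$ with $\zeta=\xi+g\Sigma\mathbf 1-y$. So $\Lambda\le1$. For large $b$ the density of $\zeta$ is at most $Cb^{-\nu/2}$, which proves the bound. In the second case $E\zeta=O(1)$, so this density times $(2\pi b)^{\nu/2}$ tends to 1 locally uniformly. Dominated convergence finishes the proof. ■

**Lemma 4.3** *Let $g=g_n\to\gamma\in(0,2)$ and $p_n=e^{-g^2\ell/2}/(g\sqrt{2\pi\ell})$. For continuous $w\ge0$ on $[0,1]^2$,*
$$R=\frac1{2m^2p_n}\sum_{t\in I_n}w(t/m)\,1\{G_t\ge g\ell\}\to M^+(w)\quad\text{in }L_1,$$
*and $EM^+(w)=EM_0^+(w)$. The same holds for $-G_t$ and $M^-$.*

**Proof.** By symmetry we treat only $M^+$. Since $\operatorname{var}G_t\le\ell+C$, for each fixed $h$ and large $n$
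$$\max_{t\in I_n}P(G_t\ge g\ell-h)\le C_hp_n. \tag{4.1}$$
The strip $\min(y_1,y_2)\le2\delta$ thus contributes $O(\delta)$ to $ER$. By Fatou's lemma the same is true for $EM^+(w)$. We may therefore assume that $w$ vanishes outside $[\delta,1]^2$, so that Lemma 3.2 applies.

Choose $\eta>0$ with $\gamma^2/2+\gamma\eta<2$. Fix $k$, let $n$ be large, and put $w_t=w(t/m)/(2m^2p_n)$. Define
$$D_t=\{G_t\ge g\ell,\ |G_t^j|\le(g+\eta)j\text{ for all integers }k\le j\le\ell\},$$
$$Y=\sum_tw_t1_{D_t},\qquad A=E(R\mid\mathcal G_{2k}),\qquad A'=E(Y\mid\mathcal G_{2k}).$$
Below, $\epsilon_k$ denotes numbers that do not depend on $n$ and tend to 0 as $k\to\infty$.

*Step 1: the truncation costs little.* Condition on $\mathcal G_j$ and apply Lemma 4.2 to $H_t^j$. This gives
$$P\big(G_t\ge g\ell,\ |G_t^j|>(g+\eta)j\big)\le\frac{Ce^{-g^2(\ell+j)/2}}{\sqrt{1+\ell-j}}\,E\big[e^{gG_t^j};|G_t^j|>(g+\eta)j\big].$$
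The expectation is at most $2e^{-\eta(g+\eta)j}Ee^{(g+\eta)G_t^j}\le Ce^{(g^2-\eta^2)j/2}$. As $\ell\le(1+j)(1+\ell-j)$, the probability is at most $Cp_n\sqrt{1+j}\,e^{-\eta^2j/2}$. Summing over $j\ge k$ and $t$, we obtain
$$E(R-Y)=E(A-A')\le\epsilon_k. \tag{4.2}$$

*Step 2: close pairs.* Let $d\le me^{-k}$, so that $j=\lfloor\log(m/d)\rfloor\ge k$. The sum $T=G_t^j+G_{t'}^j$ has variance at most $4j+C$. Lemma 4.2, applied to $(H_t^j,H_{t'}^j)$, gives
$$P(D_t\cap D_{t'})\le\frac{Ce^{-g^2(\ell+j)}}{1+\ell-j}\,E\big[e^{gT};T\le2(g+\eta)j\big].$$
The expectation is at most $e^{g(g+\eta)j}Ee^{gT/2}\le Ce^{(3g^2/2+g\eta)j}$. Hence
$$P(D_t\cap D_{t'})\le Cp_n^2(1+j)e^{(g^2/2+g\eta)j}.$$
At most $9m^4e^{-2j}$ pairs have a given $j$. By the choice of $\eta$,
$$\sum_{d\le me^{-k}}w_tw_{t'}P(D_t\cap D_{t'})\le\epsilon_k. \tag{4.3}$$

*Step 3: distant pairs.* Let $d>me^{-k}$. On $D_t\cap D_{t'}$ both $|G_t^{2k}|$ and $|G_{t'}^{2k}|$ are at most $2k(g+\eta)$. So the second part of Lemma 4.2 applies to $H_t^{2k}$, to $H_{t'}^{2k}$ and to the pair. The ratio of the joint conditional exceedance probability to the product of the two single ones is
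$$(1+o(1))\exp\{g^2\operatorname{cov}(H_t^{2k},H_{t'}^{2k})\}.$$
By Lemma 3.2(b), for large $n$,
$$P(D_t\cap D_{t'}\mid\mathcal G_{2k})\le(1+\epsilon_k)\,P(G_t\ge g\ell\mid\mathcal G_{2k})\,P(G_{t'}\ge g\ell\mid\mathcal G_{2k}).$$
Let $\Gamma$ be the sum in (4.3) with probabilities conditional on $\mathcal G_{2k}$. Then
$$\operatorname{var}(Y\mid\mathcal G_{2k})\le\Gamma+(1+\epsilon_k)A^2-A'^2\le\Gamma+\epsilon_kA^2+2A(A-A').$$
Now $EA\le C$ by (4.1). By (4.2) and (4.3), the right-hand side tends to 0 in probability when first $n\to\infty$ and then $k\to\infty$. The conditional Chebyshev inequality and (4.2) show that $R-A\to0$ in the same sense.

*Step 4: the conditional mean.* Let $t/m\to y$ with $t\equiv i$. By Lemmas 4.2 and 3.2(c),
$$p_n^{-1}P(G_t\ge g\ell\mid\mathcal G_{2k})\to\exp\Big\{\gamma X_i^{2k}(y)+\frac{\gamma^2}2\big(q(y)-q_{2k}(y)\big)\Big\}$$
in probability. The left-hand side is at most $C_ke^{gG_t^{2k}}$, which is bounded in $L_2$, so the convergence holds in $L_1$. Write the sum over each parity class as the integral of a step function of $y$. Bounded convergence gives $A\to M_{2k}^+(w)$ in $L_1$. With Step 3 we conclude that $R\to M^+(w)$ in probability.

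*Step 5: the mean.* For distant pairs $\operatorname{cov}(G_t,G_{t'})=O(k+1)$ by Proposition 3.1, so $P(D_t\cap D_{t'})\le C_kp_n^2$ by Lemma 4.2. With (4.3) this gives $EY^2\le C_k$. In view of (4.2), $R$ is uniformly integrable. Hence it converges in $L_1$, and $EM^+(w)=\lim_nEA=EM_0^+(w)$. ■

**Proof of Theorem 4.1.** The wrong indices are the $t\notin\mathcal T$ with $|Z_t|\ge\sigma\gamma_n\ell$. Since $a_n\to\infty$, the finite set $\mathcal T$ may be ignored. There are at most $2m^{3/2}$ indices with $\mu(t)<\sqrt m$. By (4.1) and the first part of (3.8), they contribute $o_P(a_n)$ to all counts considered here.

By the second part of (3.8) there are $\eta_n\to0$ such that, with probability tending to 1, $|Z_t/\sigma-G_t|\le\eta_n$ for all other indices. For continuous $w\ge0$, the sum of $w(t/m)$ over the wrong indices therefore lies, up to $o_P(a_n)$, between the two sums
$$\sum_{t\in I_n}w(t/m)\,1\{|G_t|\ge\gamma_n\ell\pm\eta_n\}.$$
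Apply Lemma 4.3 with $g=\gamma_n\pm\eta_n/\ell$. In both cases $2m^2p_n\sim a_n$, so both sums, divided by $a_n$, tend to $M_\gamma(w)$. This proves the convergence.

Lemma 4.3 also gives the mean measure. It follows that the martingale $M_k=M_k^++M_k^-$ satisfies $M_k(w)=E(M_\gamma(w)\mid\mathcal G_k)$. By Jensen's inequality, $M_0(1)$ is at least a positive constant times $e^{\gamma\bar X}$, where $\bar X$ is a weighted average of $X_{(0,0)}^0$. This normal variable is nondegenerate, because $B>0$ on $(0,1]$. Hence $M_0(1)$ is unbounded, and so is $M_\gamma(1)$.

Let $w\ge0$ be nonzero with compact support in $(0,1)^2$. The noise on $\{|z|\le e^k\}$ only multiplies the eight components of the later measures by positive continuous functions. So $\{M_\gamma(w)>0\}$ is a tail event. It has positive probability, and hence probability 1. A countable family of such $w$ covers all open sets.

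Finally, let $\rho(y)$ be the density of the absolutely continuous part of $M_\gamma$. For almost every $y$, $E(\rho(y)\mid\mathcal G_k)$ is at most the density of $M_k$ at $y$. As $k\to\infty$ the former tends to $\rho(y)$. The latter tends to 0 in probability, since $q_k(y)\to\infty$. Thus $\rho=0$. ■

**Remark 4.1** Compare the uniform density $f=f_0=1$, with $m\le n^b$ for some $b<\frac12$ and $n\Delta_n\sim\gamma^2\ell$, $0<\gamma<2$. Lemma 3.3 replaces $Z$ by independent standard normal variables, with error $o_P(\ell^{-1/2})$. By Chebyshev's inequality the normalized counting measure of the wrong indices then tends to Lebesgue measure.

### 4.2 The boundary of consistency

**Theorem 4.4** *Assume (2.1), (2.2) and (T). Then*
$$\max_{t\in I_n}|Z_t|=z_n+O_P(1),\qquad z_n=\sigma\left(2\log m_n-\tfrac34\log\log m_n\right).$$
*Let $\Delta_n\to0$. Then $P(S=L)\to1$ if and only if $\sqrt{n\Delta_n}-z_n\to\infty$, and $P(S=L)\to0$ if $\sqrt{n\Delta_n}-z_n\to-\infty$. The same holds for $P(\widehat{\mathcal T}=\mathcal T)$.*

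**Proof.** We use Theorem 1.2 and Lemma 2.2 of Ding et al. (2017), in the numbering of the arXiv version. They concern centered Gaussian fields $\varphi$ on square boxes of side $N$ in $\mathbb Z^2$ with the following properties.

- For all points, $\operatorname{var}\varphi_v\le\log N+C$ and $E(\varphi_u-\varphi_v)^2+|\operatorname{var}\varphi_u-\operatorname{var}\varphi_v|\le2\log_+|u-v|+C$.
- For each $\delta>0$, $\operatorname{cov}(\varphi_u,\varphi_v)=\log N-\log_+|u-v|+O(1)$, uniformly over points at distance at least $\delta N$ from the boundary.

For such fields, $\max\varphi-2\log N+\frac34\log\log N$ is tight. For large $N$ it also exceeds any fixed level with probability bounded away from 0.

Restrict $G$ to one parity class, identified with a quadrant of $\mathbb Z^2$. By Proposition 3.1 its covariance is $\log_+(\mu/d)+O(1)$. This gives the variance bound and the second property. Since $\max(\mu(t),\mu(t'))\le\mu+d$, we also have
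$$E(G_t-G_{t'})^2+|\operatorname{var}G_t-\operatorname{var}G_{t'}|\le2\log(\mu+d)-2\log_+(\mu/d)+C\le2\log d+C.$$
The part of the class in $I_n$ lies between boxes of sides $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Applying the cited result to four classes and two signs, and using (3.8), proves the first statement.

The field on one parity class in $[m/2,m]^2$ has both properties as well, and there $Z_t-\sigma G_t=o_P(1)$ uniformly. Consequently
$$\liminf_nP\big(\max_t|Z_t|>z_n+h\big)>0\quad\text{for every }h. \tag{4.4}$$

As $\Delta_n\to0$, the law of large numbers gives $P(\mathcal T\subset\widehat{\mathcal T})\to1$. Also $\max_{t\in\mathcal T}|Z_t|=O_P(1)$, so the overall maximum is attained outside $\mathcal T$ with probability tending to 1. Both probabilities in the theorem thus equal
$$P\big(\max_t|Z_t|<\sqrt{n\Delta_n}\big)+o(1).$$
The claims follow from the first statement and (4.4). ■

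**Remark 4.2** Theorems 4.1 and 4.4 allow an estimated start $f_0(\cdot\,;\widehat\tau)$ under two further assumptions. These are that $\widehat\tau-\tau=O_P(n^{-1/2})$, and that the family is differentiable at $\tau$ in $L_1$ with weight $(\bar u\bar v)^{-1/4}$. Indeed, $|\psi_t|\le C(\bar u\bar v)^{-1/4}$. So $\sqrt n\,\widehat c_t$ changes by $-\sqrt n(\widehat\tau-\tau)^\top\iint\psi_t\dot f_0+o_P(1)$, uniformly in $t$. The integrals are bounded, and they tend to 0 as $\mu(t)\to\infty$ by (2.7) and the Riemann–Lebesgue lemma. Hence (3.8) is preserved.

### 4.3 One penalty for all copulas

We now drop (2.1), (2.2) and (T). The copulas need not have densities.

**Theorem 4.5** *Let $m_n\to\infty$ and $\Delta_n=cn^{-1}\log n\log m_n$.*

*(a) If $c>8/\pi^2$, then $P(\max_{t\in I_n}Z_t^2\ge n\Delta_n)\to0$, uniformly over all copulas $F$. So for any start, with probability tending to 1 no wrong index is selected. If moreover $\Delta_n\to0$ and only finitely many $c_t$ are nonzero, exactly these are selected with probability tending to 1.*

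*(b) If $0<c<8/\pi^2$, there are a Student copula $F=F_0$ and $0<b<\frac12$ such that $S\to\infty$ in probability for $m_n=\lfloor n^b\rfloor$.*

The point of the proof is that few entries can have a variance near the largest possible one. Let $\ell\ge1$ and put
$$N=\sqrt{n/\ell},\qquad \psi_t^*=\psi_t\,1\{\min(\Theta_1,\Theta_2)>\pi/(2N)\}.$$

**Lemma 4.6** *There is an absolute constant $C$ such that, for every copula and $0\le\zeta\le1$, the inequality*
$$E\psi_t^{*2}\le\pi^{-2}(3-\zeta)\log n+C\sqrt{\log n} \tag{4.5}$$
*fails for at most $Cm^{1+\zeta}$ indices $t\in I_n$. For $\zeta=0$ it fails for none.*

**Proof.** Let $K=\min(m,\sqrt n)$, $D=K^\zeta$ and $s_r(\theta)=\sin((2r+1)\theta)$. Define
$$g_r(\theta)=\frac{2(1+s_r(\theta))}{\pi\sin\theta}\,1\Big\{\theta>\frac\pi{2K}\Big\},\qquad \omega_r(\theta)=\frac{2s_r(\theta)}{\pi\sin\theta}\,1\Big\{\theta>\frac\pi{2D}\Big\}.$$
Norms are taken in $L_2(\sin\theta\,d\theta)$. We have $(1+s_r)^2=\frac32+2s_r-\frac12\cos((4r+2)\theta)$. Over intervals of the positive axis, the integrals of $\sin(z)/z$ are bounded and those of $\cos(z)/z$ are bounded below. Therefore
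$$\|g_r-\omega_r\|^2\le\frac4{\pi^2}\Big(\log D+\frac32\log\frac KD\Big)+C\le\frac{3-\zeta}{\pi^2}\log n+C. \tag{4.6}$$
The case $\zeta=0$, in which $\omega_r=0$, gives $\|g_r\|^2\le C\log n$.

For $\theta>\pi/(2N)$ we have $b_r^2\le g_r+C\min(r,r^{-1}\theta^{-2})$. For $\theta\le\pi/(2r)$ this follows from $b_r^2\le2r+1$. For the other $\theta$, which exceed $\pi/(2K)$, it follows from (2.7). The added term has bounded norm, so
$$E\psi_t^{*2}\le Eg_r(\Theta_1)g_s(\Theta_2)+C\sqrt{\log n}.$$
Split the expectation on the right as
$$E(g_r-\omega_r)(\Theta_1)(g_s-\omega_s)(\Theta_2)+E\omega_r(\Theta_1)g_s(\Theta_2)+E(g_r-\omega_r)(\Theta_1)\omega_s(\Theta_2).$$
The first term is bounded by (4.6) and the Cauchy–Schwarz inequality.

The $s_r$ are orthogonal with respect to $d\theta$ on $(0,\pi/2)$, and $\sin\theta\ge1/D$ for $\theta>\pi/(2D)$. Bessel's inequality thus gives, for every square integrable $Y$,
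$$\sum_r\{E\omega_r(\Theta_1)Y\}^2\le C\int_{\pi/(2D)}^{\pi/2}E(Y\mid\Theta_1=\theta)^2\,d\theta\le CD\,EY^2,$$
and likewise for $\Theta_2$. Hence the squares of the other two terms, summed over $I_n$, total at most $CmD\log n$. These terms therefore exceed $\sqrt{\log n}$ for at most $CmD\le Cm^{1+\zeta}$ indices. For $\zeta=0$ they vanish. ■

**Proof of Theorem 4.5.** Let $Z_t^*=n^{-1/2}\sum_{j\le n}\{\psi_t^*(U_j,V_j)-E\psi_t^*\}$ and $\Theta=\min(\Theta_1,\Theta_2)$. By (2.7), $|\psi_t|\le C/\Theta$ for all $t$, and $\Theta$ has density at most $2\theta$. Hence $|\psi_t^*|\le CN$ and
$$E\max_t|Z_t-Z_t^*|\le C\sqrt n/N=C\sqrt\ell=o(\sqrt{n\Delta_n}).$$
It suffices to treat $Z^*$ at the level $x=(c'\ell\log n)^{1/2}$, where $c'=(1+\eta)8/\pi^2<c$ and $\eta>0$.

If $t$ satisfies (4.5), Bernstein's inequality gives
$$P(|Z_t^*|\ge x)\le2\exp\Big\{-\frac{x^2}{2E\psi_t^{*2}+CNx/\sqrt n}\Big\}\le2m^{-4(1+\eta)/(3-\zeta)+o(1)}\le2m^{-1-\zeta-\eta+o(1)}.$$
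Here we used $Nx/\sqrt n=O(\sqrt{\log n})$ and $(1+\zeta)(3-\zeta)\le4$.

Fix an integer $J>1/\eta$. For $0\le j<J$ let $\mathcal B_j$ be the set where (4.5) fails with $\zeta=j/J$, and let $\mathcal B_J=I_n$. Since $\mathcal B_0$ is empty, every index lies in some $\mathcal B_{j+1}\setminus\mathcal B_j$. This set has at most $Cm^{1+(j+1)/J}$ elements. Consequently
$$P\big(\max_t|Z_t^*|\ge x\big)\le CJm^{1/J-\eta+o(1)}\to0,$$
uniformly in $F$. The other statements in (a) follow at once.

For (b), Proposition 5.1 below shows that $\kappa\to2$ for the Student copula as $\rho\to1$. Choose $\rho$ and $b<\frac12$ with $c<8b\kappa/\pi^2=4b\sigma^2$. Then Theorem 4.1 applies with $\gamma^2=c/(b\sigma^2)<4$. ■

## 5 Application

**Proposition 5.1** *The following copulas satisfy (T). In the last line $T$ has Student's distribution with $\nu+1$ degrees of freedom.*

| start | $\kappa=\pi^2\sigma^2/2$ |
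|---|---|
| Clayton, $\vartheta>0$ | $\Gamma(1+\frac1{2\vartheta})^2/\Gamma(1+\frac1\vartheta)$ |
| Gumbel, $\vartheta>1$ | $\Gamma(1-\frac1{2\vartheta})^2/\Gamma(1-\frac1\vartheta)$ |
| Student, $\nu>0$, $-1<\rho<1$ | $2E\lvert\rho+\{(1-\rho^2)/(\nu+1)\}^{1/2}\,T\rvert^{\nu/2}$ |

**Proof.** The Clayton density is $(1+\vartheta)(uv)^\vartheta(u^\vartheta+v^\vartheta-u^\vartheta v^\vartheta)^{-2-1/\vartheta}$. It is bounded away from the corner $(0,0)$. Near that corner it equals $\lambda(u,v)\{1+O((u+v)^\vartheta)\}$, where
$$\lambda(a,b)=(1+\vartheta)(ab)^\vartheta(a^\vartheta+b^\vartheta)^{-2-1/\vartheta}.$$

For the Gumbel copula put $a=-\log u$, $b=-\log v$ and $R=(a^\vartheta+b^\vartheta)^{1/\vartheta}$. The density is
$$e^{a+b-R}\Big(1+\frac R{\vartheta-1}\Big)\lambda(a,b),\qquad \lambda(a,b)=(\vartheta-1)(ab)^{\vartheta-1}R^{1-2\vartheta}.$$
In the quarter at $(1,1)$ it equals $\lambda(\bar u,\bar v)\{1+O(\bar u+\bar v)\}$. In the other quarters it is at most $Ce^{a+b-R}\le C(uv)^{-\eta}$, where $\eta=1-2^{1/\vartheta-1}<\frac12$. So (T) holds there with $\lambda_\varepsilon=0$. For both families, substituting $z^\vartheta$ turns (2.3) into a beta integral with the stated value.

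Let $x,y$ be the $t_\nu$-quantiles of $u,v$. The Student copula density is a constant times
$$\{(\nu+x^2)(\nu+y^2)\}^{(\nu+1)/2}\{\nu(1-\rho^2)+x^2+y^2-2\rho xy\}^{-1-\nu/2}.$$
This is bounded outside neighborhoods of the corners. As $\bar u\to0$, $|x|$ is a constant times $\bar u^{-1/\nu}\{1+O(\bar u^{2/\nu})\}$. Near the corner $\varepsilon$ the density therefore equals $\lambda_\varepsilon(\bar u,\bar v)\{1+O((\bar u+\bar v)^{2/\nu})\}$, where
$$\lambda_\varepsilon(a,b)\propto(ab)^{1/\nu}\{a^{2/\nu}+b^{2/\nu}-2\varepsilon_1\varepsilon_2\rho\,(ab)^{1/\nu}\}^{-1-\nu/2}.$$
For each $\varepsilon_1$, the function $\sum_{\varepsilon_2}\lambda_\varepsilon(1,\cdot)$ is the limiting conditional density of $\bar V/\bar u$ given $U=u$, as $\bar u\to0$. For the underlying Student pair $(X,Y)$, the law of $Y/x$ given $X=x$ tends to that of $\rho+\{(1-\rho^2)/(\nu+1)\}^{1/2}T$. Since $\bar V/\bar u\sim|Y/x|^{-\nu}$, the formula for $\kappa$ follows. ■

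As an illustration, the Clayton start with $\vartheta=1$ has $\sigma^2=1/(2\pi)$. Under (2.1) and (2.2), a penalty $\Delta_n\to0$ is then consistent precisely when
$$\sqrt{2\pi n\Delta_n}-2\log m_n+\tfrac34\log\log m_n\to\infty .$$

For each start in the table, Schwarz's penalty $n^{-1}\log n$ breaks down when $\log m_n$ reaches about $\sqrt{\log n}/(2\sigma)$. In particular it is inconsistent for $m_n=\lfloor n^b\rfloor$ with any $0<b<\frac12$. If $\log m_n\sim\sqrt{\log n}/(\gamma\sigma)$ with $0<\gamma<2$, its mistakes are described by $M_\gamma$. The penalty (1.1) avoids them by Theorem 4.5.

These limits are approached on the scale of $\log m_n$, and we make no claim about their accuracy for small tables. Replacing the $U_i$ and $V_i$ by ranks is not covered by our proofs.
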